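\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Memory-Optimal, Anytime Algorithms for Calibration with Isotonic Regression under Unordered Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much memory isotonic calibration needs when every sample is seen only once. The task is to hold a monotone transform whose cumulative loss on $N$ samples is within $E$ of the minimum, for arbitrary smooth Lipschitz convex losses. Up to logarithmic factors, the answer is $\sqrt{N/E}$ bits for sorted arrivals, $N/E$ bits for arbitrary arrivals, and $\sqrt{N/E}+N/E^2$ bits for arrivals in random order. No statistical model is assumed for the data. A shuffled stream is therefore as good as a sorted one precisely down to $E\approx N^{1/3}$, the statistical error of isotonic regression. At this accuracy our algorithm uses $\tO(N^{1/3})$ bits and polylogarithmic amortized time per sample, whereas every summary that works in all orders needs $\Omega(N^{2/3})$ bits. The algorithm is anytime and accesses the losses only by evaluating them. The lower bounds hold for the square error with binary labels, even with polylogarithmically many passes.
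\end{abstract}

\section{Introduction}
\subsection{Calibration}
A learned model often ranks its inputs well while its numerical outputs are unreliable. Calibration repairs the outputs with a transform fitted to labeled samples \cite{platt,zadrozny}. For a deployed model, these samples form a long stream whose order has nothing to do with the scores. We ask how much of this stream a calibrator has to remember.

\subsection{Isotonic Regression}
Isotonic regression fits the best nondecreasing transform. On stored and sorted samples, it is computed by pooling adjacent violators \cite{ayer} or by bisecting the range of the fitted values \cite{ahuja,stout}. Gokcesu and Gokcesu \cite{gokcesu} give algorithms of both kinds for strictly convex losses, including an online algorithm for samples that arrive sorted by score. They observe that one unordered arrival can rearrange the whole optimal staircase, and they leave unordered arrivals open. For binary labels, the exact staircase can be updated quickly with a dynamic convex hull \cite{tatti}. All of these algorithms use linear memory.

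\subsection{Quantile Binning and Sketches}
The standard way to save memory is to replace the samples by a histogram or a range counting summary \cite{agarwal,cormode}. A summary of size $M$ locates the steps of the staircase to within about $N/M$ samples, and the resulting guarantee on the cumulative loss is of order $N/M$. The same tradeoff is known for finding a single decision tree split \cite{pham}, where it is nearly optimal for worst-case streams \cite{ta}. On the other hand, the statistical error of isotonic least squares is of order $N^{1/3}$ in cumulative terms \cite{zhang}. Reaching it with such a summary takes memory $N^{2/3}$, although a staircase of this accuracy has only $N^{1/3}$ steps.

\subsection{Random Arrivals}
Random order is known to help in selection, where early samples give a bracket for the final answer \cite{munro,guha}. Lebeda and T\v{e}tek \cite{lebeda} test identity in Kolmogorov distance with polylogarithmic memory. They examine intervals one after another, using the fact that a light interval needs only a short part of the stream. We use both of these ideas. Lower bounds for random order are obtained by dividing the input between communicating players at random \cite{chakrabarti}, and ours follows this approach. We are not aware of earlier tight memory bounds for isotonic regression.

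\subsection{Contributions and Organization}
Table~\ref{tab} gives our bounds. The main result is its middle row, in both directions. The upper bounds in the other two rows use standard tools.

\begin{table}[h]
\caption{Bits needed for excess loss $E$, up to logarithmic factors}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Arrivals & Necessary and sufficient & At $E=N^{1/3}$\\
\hline
Sorted & $\sqrt{N/E}$ & $N^{1/3}$\\
Random & $\sqrt{N/E}+N/E^2$ & $N^{1/3}$\\
Arbitrary & $N/E$ & $N^{2/3}$\\
\hline
\end{tabular}
\end{table}

For random arrivals, we place each of $M$ steps with error $\tO(\sqrt{N/M})$ using $\tO(M)$ bits in total. This error is far below the $\sqrt N$ error of extrapolating from a part of the stream. Hence, competing positions of a step must be compared on all of the samples, including those that were discarded before the competitors were known. We solve two slightly tilted problems whose solutions enclose every later optimum. The losses turn out to have little total curvature between these two solutions, so a small summary records them accurately there.

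Section~\ref{sec:levels} reduces calibration to a family of threshold problems. Section~\ref{sec:base} treats sorted and arbitrary arrivals. Section~\ref{sec:bracket} constructs the enclosure, and Section~\ref{sec:anytime} turns it into the anytime algorithm. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Monotone Calibration is a Family of Threshold Problems}\label{sec:levels}
In this section, we fix the model and recall the classical decomposition of isotonic regression into level sets \cite{ahuja,stout,jordan}, in the approximate form that we need.

\subsection{Problem Definition}
The samples arrive one at a time, and $T\ge2$ is a known upper bound on their number.
\begin{enumerate}
\item Sample $n$ has a score $x_n\in\{1,\ldots,U\}$, where $U\geq 2$. This covers machine numbers of $\log_2U$ bits. Ties are allowed.
\item It has a convex $1$-Lipschitz loss $l_n:[0,1]\to\mathbb R$, which can be evaluated only until the next sample arrives. The loss is \emph{smooth} if it has a $1$-Lipschitz derivative.
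\item A \emph{transform} is a nondecreasing map $C$ from $\{1,\ldots,U\}$ to $[0,1]$.
\end{enumerate}
The square error $(z-y_n)^2/2$ with $y_n\in[0,1]$ is smooth. After rescaling, so is every convex loss with bounded first and second derivatives on a bounded range. Strict convexity is not required.

\begin{definition}
The excess of a transform $C$ at time $N$ is
\[
\sum_{n=1}^Nl_n(C(x_n))-\min_{C'}\sum_{n=1}^Nl_n(C'(x_n)),
\]
where $C'$ ranges over all transforms.
\end{definition}

\begin{definition}
The arrivals are sorted if $x_1\le x_2\le\cdots$. They are random if the law of the sequence of samples is invariant under permutations. They are arbitrary if the sequence is only required to be fixed in advance.
\end{definition}

Random arrivals include a uniform shuffle of any fixed data set, as well as independent draws from any distribution. We put
\[
\lambda=\lceil20\log_2(TU)\rceil,
\]
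and $\tO(\cdot)$ hides fixed powers of $\lambda$. Memory is measured in bits. A loss evaluation or an arithmetic operation takes unit time.

\subsection{Reduction to Levels}
Fix a positive integer $M$. We assume $M\le T$, raising $T$ if necessary. The \emph{slope} of sample $n$ at \emph{level} $k\in\{1,\ldots,M\}$ is
\[
g_n(k)=M\big[l_n(k/M)-l_n((k-1)/M)\big].
\]
It lies in $[-1,1]$ and is nondecreasing in $k$. A \emph{cut} is an integer $\tau\in\{0,\ldots,U\}$. The score interval $(\sigma,\tau]$ is empty if $\sigma\geq\tau$. At time $N$, let
\[
S_k(\tau)=\sum_{n\le N:\,x_n\le\tau}g_n(k).
\]
The monotonicity of the slopes gives, for $\sigma\le\tau$ and $k\le k'$,
\begin{equation}\label{eq:monge}
S_k(\tau)-S_k(\sigma)\le S_{k'}(\tau)-S_{k'}(\sigma).
\end{equation}

\begin{lemma}\label{lem:levels}
Suppose that $S_k(\tau_k)\ge\max_\tau S_k(\tau)-R$ for every $k$. Put $\tau_k'=\max_{i\le k}\tau_i$ and
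\[
C(x)=|\{k:\tau'_k<x\}|/M.
\]
The cumulative loss of $C$ is within $2R$ of that of the best transform with values in $\{0,1/M,\ldots,1\}$. If the losses are smooth, the excess of $C$ is at most $2R+N/(8M^2)$.
\end{lemma}
\begin{proof}
The formula for $C$ matches nondecreasing sequences of cuts with transforms that take values in the grid. The cumulative loss of such a transform is
\[
\sum_{n\le N}l_n(1)-\frac1M\sum_kS_k(\tau_k').
\]
If $\tau_k'=\tau_i>\tau_k$ with $i<k$, then \eqref{eq:monge} gives
\[
S_k(\tau_i)-S_k(\tau_k)\ge S_i(\tau_i)-S_i(\tau_k)\ge-R.
\]
Thus $S_k(\tau_k')\ge\max S_k-2R$, which proves the first claim.

Next, take an optimal transform and group the samples by their fitted value. If the value of a group lies in $(0,1)$, it can be moved slightly in either direction, so the derivatives of its losses sum to zero there. Rounding to the nearest grid point preserves monotonicity and fixes $0$ and $1$. The first order terms therefore vanish, and rounding costs at most $\frac N2(\frac1{2M})^2$.
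\end{proof}

\section{Online Algorithms for Sorted and Arbitrary Arrivals}\label{sec:base}
In this section, we give the two simpler upper bounds. The second one also supplies tools for the main algorithm.

\subsection{Sorted Arrivals}
\begin{proposition}\label{prop:sorted}
For sorted arrivals and smooth losses, $\tO(M)$ bits suffice for excess $1/2+N/(8M^2)$ at every time $N$.
\end{proposition}
\begin{proof}
Round the slopes down to multiples of $1/(4T)$. For each level, keep the running sum, and the best cut below the current score together with its sum. The running sum is the value of all remaining cuts. Lemma~\ref{lem:levels} applies with $R=1/4$.
\end{proof}

\subsection{Arbitrary Arrivals}\label{sec:arb}
Let $\gamma=1/\lceil\sqrt M\rceil$. For each sample, draw an independent uniform $\xi_n\in[0,1)$ and replace $g_n(k)$ by $\gamma\lfloor g_n(k)/\gamma+\xi_n\rfloor$. The new slopes are unbiased, lie in $[-1,1]$, and are nondecreasing in $k$. By Hoeffding's inequality and a union bound, with probability at least $1-T^{-6}$, no $S_k(\tau)$ changes by more than $\sqrt{\lambda N/M}$ at any time $N$.

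From here through Section~\ref{sec:anytime}, $g_n$ and $S_k$ refer to the rounded slopes. They still satisfy \eqref{eq:monge}. The price is an additional $2\sqrt{\lambda N/M}$ in the value of $R$ in Lemma~\ref{lem:levels}.

We use the following standard consequence of the Misra--Gries summary \cite{misra}, which we call a \emph{rectangle counter}.

\begin{lemma}\label{lem:rect}
Let nonnegative multiples of $\gamma$, with total $Z\le2T$, be inserted as weights at points of $\{1,\ldots,U\}\times\{1,\ldots,M\}$. With $\tO(M)$ bits and $\tO(1)$ amortized time per operation, we can estimate the weight of every rectangle to within $Z/M$.
\end{lemma}
\begin{proof}
Dyadic rectangles have at most $\lambda^2$ shapes. For each shape, keep a table with a count for each rectangle, and store only the nonzero counts. An insertion increases one count in each table. When a table has more than $\lambda^2M$ nonzero counts, subtract the smallest from all of them. At most $Z$ is ever removed from a table, so each count is short by at most $Z/(\lambda^2M)$. Every rectangle is a disjoint union of at most $\lambda^2$ dyadic ones. A search tree and a heap with a common offset implement each table.
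\end{proof}

Put $g_n(0)=-1$ and $\delta_n(k)=g_n(k)-g_n(k-1)\ge0$. The \emph{plain record} of a set of samples consists of two rectangle counters. The first receives $\delta_n(k)$ at $(x_n,k)$ for every $k$, and the second receives a unit weight at $(x_n,1)$. A sample inserts a total weight of at most $3$. Hence, the plain record of $N$ samples gives the sum of $g_n(k)$ over any score interval to within $3N/M$.

\begin{proposition}\label{prop:arb}
For arbitrary arrivals and smooth losses, $\tO(M)$ bits suffice for excess $O(N/M+\sqrt{\lambda N/M})$ at all times $N$, with probability at least $1-T^{-6}$.
\end{proposition}
\begin{proof}
Maximize the estimate of each $S_k$ given by the plain record, and apply Lemma~\ref{lem:levels}.
\end{proof}

The estimates change at only $\tO(M)$ cuts, which can be read from the tables. The maximizations thus take $\tO(M^2)$ time.

\section{Random Arrivals Confine the Optimal Staircase to a Region of Small Curvature}\label{sec:bracket}
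In this section, we isolate the one property of random order that we use. The rest of the analysis is deterministic, so the adaptive choices of the algorithm cause no difficulty.

\subsection{Mixed Streams}
Fix a time $N\ge M$. A \emph{window} $W$ is a set of consecutive indices in $\{1,\ldots,N\}$. For a score interval $I$, let $X(W,I)$ count the indices $n\in W$ with $x_n\in I$, and let $G_k(W,I)$ be the sum of $g_n(k)$ over them. Let $P(I)$ and $F_k(I)$ be these two quantities for $W=\{1,\ldots,N\}$, divided by $N$. We abbreviate $F_k(\tau)=F_k((0,\tau])=S_k(\tau)/N$.

\begin{definition}
The stream is mixed at time $N$ if, for all $W$, $I$ and $k$, both
\[
\big|X(W,I)-|W|P(I)\big|\quad\text{and}\quad\big|G_k(W,I)-|W|F_k(I)\big|
\]
are at most $\sqrt{\lambda|W|P(I)}+\lambda$.
\end{definition}

\begin{lemma}\label{lem:mixed}
With probability at least $1-T^{-6}$, random arrivals are mixed at all times.
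\end{lemma}
\begin{proof}
Given the multiset of the first $N$ rounded samples, a window is a uniform sample from it without replacement. The centered summands are bounded by $2$ and have variance at most $P(I)$. By Bernstein's inequality, a deviation above $\sqrt{2u|W|P(I)}+4u/3$ has probability at most $2\exp(-u)$. It applies here because sampling without replacement does not increase the moment generating function \cite[Thm.~4]{hoeffding}. Take $u=\lambda/2$ and a union bound over at most $2T^4U^2$ events.
\end{proof}

In Lemmas~\ref{lem:play}--\ref{lem:cand}, the stream is mixed at time $N$ and all samples read by the procedures have index at most $N$. The procedures themselves do not depend on $N$.

Write $X=X(W,I)$ and $\bar X=|W|P(I)$. Mixing implies $|X-\bar X|\le(\bar X+3\lambda)/2$, so
\begin{equation}\label{eq:count}
\bar X\le2X+3\lambda,\qquad X\le\tfrac32(\bar X+\lambda).
\end{equation}

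Let $\nu(I)$ be the number of the first $M$ samples with score in $I$, and let $\nu(\tau)=\nu((0,\tau])$. Let $q_1<\cdots<q_J$ be their distinct scores, and put $q_0=0$, $q_{J+1}=U+1$.
\begin{itemize}
\item For $0\le j\le J$, \emph{gap} $j$ is the set of cuts $q_j\le\tau<q_{j+1}$. The function $\nu(\tau)$ is constant on each gap and increases from one gap to the next.
\item The \emph{interior} of gap $j$ is the score interval $I_j=(q_j,q_{j+1}-1]$.
\item The \emph{pieces} are the nonempty sets among $I_0,\{q_1\},I_1,\ldots,\{q_J\},I_J$. They partition the scores, and there are at most $2M+1$ of them.
\end{itemize}
By \eqref{eq:count},
\begin{equation}\label{eq:light}
P(I)\le\frac{2\nu(I)+3\lambda}{M},\qquad P(I_j)\le\frac{3\lambda}M.
\end{equation}

Let $D=\lceil\log_2(M+1)\rceil$. For an integer \emph{scale} $e\ge1$, define
\begin{align*}
h_e&=2^eM,&L_e&=20\lambda^2h_e^2/M,\\
\eps_e&=2\lambda^2/h_e,&\Delta_e&=(2D+2)\eps_e.
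\end{align*}
We omit the subscript when the scale is fixed. A \emph{slot} is a window of length $L$. By \eqref{eq:light}, $\lambda P(I)/L\le(\nu(I)+1)/h^2$. Also, $\lambda/L\le1/h$. Therefore, for every $n\ge\max(|W|,L)$,
\begin{equation}\label{eq:est}
\big|G_k(W,I)-|W|F_k(I)\big|\le n\,\eps\,(\nu(I)+1).
\end{equation}

\subsection{Tournaments Inside a Gap}
Fix a level $k$ and cuts $s\le t$ in one gap. The following procedure, $\mathrm{Play}(s,t)$, looks for the best cut between them.
\begin{enumerate}
\item Read the next $h$ samples, and let $X$ of them have scores in $(s,t]$. If $X\le3\lambda$, return $s$.
\item Let $u=\lfloor(s+t)/2\rfloor$. Compute $c=\mathrm{Play}(s,u)$, and then $c'=\mathrm{Play}(u+1,t)$.
\item Read the window $W$ of the next $hX$ samples. Return $c'$ if $G_k(W,(c,c'])>0$, and return $c$ otherwise.
\end{enumerate}
As in the tester of \cite{lebeda}, an interval receives a part of the stream proportional to its mass.

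\begin{lemma}\label{lem:play}
The tournament uses $\tO(1)$ bits, ends within one slot, and returns a cut $c\in[s,t]$ with $F_k(c)\ge\max_{s\le\tau\le t}F_k(\tau)-\eps$.
\end{lemma}
\begin{proof}
The recursion has depth at most $\lambda$, which gives the memory bound. Consider a call on a score interval $I$ whose first step ends within the slot. If it does not return there, then $X>3\lambda$, and \eqref{eq:count} gives $X/3\le hP(I)\le3X$. Its third step and the first steps of its two subcalls request
\[
hX+2h\le2hX\le6h^2P(I)
\]
samples. The intervals at one depth are disjoint subsets of one interior. By \eqref{eq:light}, the total number of requested samples is at most $h+18\lambda^2h^2/M\le L$. Hence, the tournament ends within the slot.

A call that returns in its first step has $P(I)\le9\lambda/h$ by \eqref{eq:count}, so its cut is suboptimal by at most $9\lambda/h$. In the third step, $G_k(W,(c,c'])/(hX)$ differs from $F_k(c')-F_k(c)$ by at most
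\[
\sqrt{\frac{\lambda P(I)}{hX}}+\frac\lambda{hX}\le\frac{\sqrt{3\lambda}+1}h\le\frac\lambda h.
\]
The error of a call thus exceeds the larger error of its subcalls by at most $\lambda/h$. The final error is at most $(9\lambda+\lambda^2)/h\le\eps$.
\end{proof}

\subsection{Tilted Bisection}
We now approximately maximize the tilted objectives
\[
\Phi_k(\tau)=F_k(\tau)+\Delta\nu(\tau)
\]
for all levels. We bisect the levels as in \cite{ahuja,gokcesu}, but each round reads new samples.
\begin{enumerate}
\item Begin with one task, which consists of all levels and the cuts $[0,U]$. Perform $D$ rounds of the steps below. All tasks of a round share the same two slots.
\item For a task with cuts $[s,t]$, let $k$ be its median level. During the first slot, run a tournament at level $k$ in each nonempty intersection of $[s,t]$ with a gap.
\item During the second slot $W$, compute $G_k(W,(s,c])$ for every winner $c$. Let $b_k$ be a winner that maximizes $G_k(W,(s,c])/L+\Delta\nu(c)$.
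\item Give the levels of the task below $k$ to a new task with cuts $[s,b_k]$, and those above $k$ to a new task with cuts $[b_k,t]$. Drop tasks without levels.
\end{enumerate}
The result is a sequence $b_1\le\cdots\le b_M$. The cut ranges in a round overlap only at their ends, so there are at most $2M+1$ simultaneous tournaments. In parallel, run the same procedure with $-\Delta$ in place of $\Delta$, and call its result $a_1\le\cdots\le a_M$.

Let $A_k$ and $B_k$ be the indices of the gaps that contain $a_k$ and $b_k$. We call this collection of cuts and gaps the \emph{bracket} of scale $e$.

\begin{lemma}\label{lem:bracket}
Every maximizer of $F_k$ lies in one of the gaps $A_k,\ldots,B_k$. Moreover,
\begin{align}
F_k(I)&\le2\Delta(\nu(I)+1)&&\text{if }I=(a_k,\tau],\label{eq:a}\\
F_k(I)&\ge-2\Delta(\nu(I)+1)&&\text{if }I=(\tau,b_k].\label{eq:b}
\end{align}
\end{lemma}
\begin{proof}
We claim that if $b_k$ is chosen in round $r$, then for every cut $\tau$,
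\begin{equation}\label{eq:tilt}
\Phi_k(\tau)-\Phi_k(b_k)\le\eps\big(2r+|\nu(\tau)-\nu(b_k)|\big).
\end{equation}
Let $[s,t]$ be the cuts of the task. If $\tau\in[s,t]$, let $c$ be the winner in its gap. Lemma~\ref{lem:play} gives $\Phi_k(\tau)\le\Phi_k(c)+\eps$. The choice of $b_k$, and \eqref{eq:est} for the interval between $c$ and $b_k$, give
\[
\Phi_k(c)-\Phi_k(b_k)\le\eps\big(1+|\nu(c)-\nu(b_k)|\big).
\]
Hence, \eqref{eq:tilt} holds on $[s,t]$ with $2$ in place of $2r$.

If $\tau>t$, then $t=b_{k'}$ for a level $k'>k$ of an earlier round. By \eqref{eq:monge} and induction,
\begin{align*}
\Phi_k(\tau)-\Phi_k(t)&\le\Phi_{k'}(\tau)-\Phi_{k'}(t)\\
&\le\eps\big(2r-2+\nu(\tau)-\nu(t)\big).
\end{align*}
Adding the bound for the cut $t$ proves \eqref{eq:tilt}. The case $\tau<s$ is symmetric.

Put $w=|\nu(\tau)-\nu(b_k)|$. If $\tau$ lies in a gap after $B_k$, then $w\ge1$ and
\[
F_k(\tau)-F_k(b_k)\le\eps(2D+w)-\Delta w<0,
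\]
so $\tau$ is not a maximizer. If $\tau\le b_k$, then
\[
F_k(\tau)-F_k(b_k)\le\eps(2D+w)+\Delta w\le2\Delta(w+1),
\]
which is \eqref{eq:b}. With the opposite tilt, the same argument excludes the gaps before $A_k$ and proves \eqref{eq:a}.
\end{proof}

Call a level $k$ \emph{open} on a piece $Q$ if $Q\subseteq(a_k,b_k]$. In particular, $k$ is open on every piece that lies after $I_{A_k}$ and before $I_{B_k}$. Since $a_k$ and $b_k$ are nondecreasing, the open levels of $Q$, if there are any, form an interval $[\alpha_Q,\beta_Q]$. The \emph{curvature} of $Q$ is
\[
V_Q=F_{\beta_Q}(Q)-F_{\alpha_Q}(Q)\ge0,
\]
and $V_Q=0$ if no level is open. The bracket can be very wide, since the losses may be nearly flat. Its curvature, however, is always small.

\begin{lemma}\label{lem:curv}
We have $\sum_QV_Q\le8M\Delta$.
\end{lemma}
\begin{proof}
Let $H=\bigcup_k(a_k,b_k]$. For $x\in H$, let $\alpha(x)$ and $\beta(x)$ be the least and the greatest $k$ with $x\in(a_k,b_k]$. Since the slopes are nondecreasing,
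\[
\sum_QV_Q\le\sum_{x\in H}F_{\beta(x)}(\{x\})-\sum_{x\in H}F_{\alpha(x)}(\{x\}).
\]
With $a_{M+1}=U$ and $b_0=0$, we have
\begin{align*}
\{x\in H:\beta(x)=k\}&=(a_k,\min(b_k,a_{k+1})],\\
\{x\in H:\alpha(x)=k\}&=(\max(a_k,b_{k-1}),b_k].
\end{align*}
Each line describes $M$ disjoint intervals, whose values of $\nu$ add up to at most $M$. By \eqref{eq:a}, the first sum is at most $4M\Delta$. By \eqref{eq:b}, the second is at least $-4M\Delta$.
\end{proof}

\section{Anytime Algorithm to Find a Near-Optimal Staircase for Random Arrivals}\label{sec:anytime}
In this section, we assemble the algorithm. Epoch $0$ consists of the first $M$ samples. Epoch $e\ge1$ consists of the next
\[
n_e=2DL_e=40D\lambda^24^eM
\]
samples. The bracket of scale $e$ is computed in epoch $e$. It is used to record epoch $e+1$, and to find candidate cuts in epoch $e+2$.

\subsection{Recording an Epoch}
Take the bracket of scale $e$, and let $W$ be the part of epoch $e+1$ seen so far. The \emph{record} of this epoch consists of the following.
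\begin{enumerate}
\item The exact sum $G_k(W,I_{A_k})$ for every level $k$.
\item The exact sum $G_{\alpha_Q}(W,Q)$ for every piece $Q$ with an open level.
\item A rectangle counter. A sample $n$ in such a piece $Q$ inserts $\delta_n(k)$ at $(x_n,k)$ for $\alpha_Q<k\le\beta_Q$. Nothing else is inserted.
\end{enumerate}

\begin{lemma}\label{lem:record}
The counter receives a total weight $Z\le10M\Delta_en_{e+1}$. Whenever $A_k\le i\le j\le B_k$, the record gives $G_k(W,(q_i,q_j])$ to within $10\Delta_en_{e+1}$.
\end{lemma}
\begin{proof}
The weight is $\sum_Q[G_{\beta_Q}(W,Q)-G_{\alpha_Q}(W,Q)]$. Apply \eqref{eq:est} to each term, and use Lemma~\ref{lem:curv} and $\eps\le\Delta/4$. This gives
\[
Z/n_{e+1}\le8M\Delta+2\eps(3M+1)\le10M\Delta.
\]
Let $I=(q_i,q_j]\setminus I_{A_k}$. The removed part is either empty or all of $I_{A_k}$, whose sum is known. The interval $I$ is a union of pieces on which $k$ is open. Hence, $G_k(W,I)$ equals $\sum_{Q\subseteq I}G_{\alpha_Q}(W,Q)$ plus the weight in $I\times\{1,\ldots,k\}$. Lemma~\ref{lem:rect} completes the proof.
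\end{proof}

\subsection{Candidate Cuts}
The records compare different gaps, but we also need a good cut inside each gap. There can be about $M^2$ pairs $(j,k)$ with $A_k\le j\le B_k$. The curvature bound lets them share $O(M)$ tournaments.

\begin{lemma}\label{lem:cand}
From the bracket of scale $e$, the record of epoch $e+1$, and the first $2L_e$ samples of epoch $e+2$, we can build a table using $\tO(M)$ bits with the following property. For every pair with $A_k\le j\le B_k$, it provides a cut $c_{j,k}$ in gap $j$ and a number $v_{j,k}$ such that
\begin{gather*}
F_k(c_{j,k})\ge\max_{\tau\text{ in gap }j}F_k(\tau)-24\Delta_e,\\
\big|v_{j,k}-F_k((q_j,c_{j,k}])\big|\le24\Delta_e.
\end{gather*}
\end{lemma}
\begin{proof}
If $I_j$ is empty, take $c_{j,k}=q_j$ and $v_{j,k}=0$. We divide the other pairs into classes. Each pair with $j\in\{A_k,B_k\}$ forms its own class.

For a remaining pair, $k$ is open on $Q=I_j$. Let
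\[
\phi_{j,k}=F_k(Q)-F_{\alpha_Q}(Q)\in[0,V_Q].
\]
Let $\hat\phi_{j,k}$ be the estimated weight of $Q\times\{1,\ldots,k\}$ in the record, divided by $n_{e+1}$. By Lemmas~\ref{lem:rect} and~\ref{lem:record}, and by \eqref{eq:est} with $\nu(Q)=0$,
\[
|\hat\phi_{j,k}-\phi_{j,k}|\le10\Delta+2\eps\le11\Delta.
\]
Classify these pairs by $j$ and $\lfloor\hat\phi_{j,k}/\Delta\rfloor$. Gap $j$ has at most $V_Q/\Delta+24$ such classes. By Lemma~\ref{lem:curv}, there are at most $10M+24(M+1)$ classes in all. The class of a pair can be recomputed from the record, so we store only one entry per class.

Choose a representative $(j,k')$ of every class. During one slot, run a tournament on gap $j$ at level $k'$, with result $c$. During a second slot $W$, compute $v=G_{k'}(W,(q_j,c])/L$. By Lemma~\ref{lem:play} and \eqref{eq:est}, both claims hold for the representative with error $\eps$.

Any other member $(j,k)$ of the class has $|F_k(I_j)-F_{k'}(I_j)|\le23\Delta$. The differences $g_n(k)-g_n(k')$ have the same sign for all $n$. The same bound therefore holds on every subinterval of $I_j$. Thus $c$ and $v$ serve $(j,k)$ with error at most $23\Delta+\eps$.
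\end{proof}

\subsection{The Algorithm}
The algorithm processes the stream as follows.
\begin{enumerate}
\item Store the scores of epoch $0$, which define the gaps.
\item Maintain a plain record of all samples until the end of epoch $3$. Save a copy of it at the end of epoch $1$.
\item For each $e\ge1$, compute the bracket of scale $e$, the record of epoch $e+1$, and the table of Lemma~\ref{lem:cand}. Retain all of them.
\end{enumerate}
Before the end of epoch $3$, it reports the transform of Proposition~\ref{prop:arb}. At a later time $N$, let $e+2$ be the last completed epoch, and do the following for each level $k$.
\begin{enumerate}
\item Intersect the intervals $[A_k,B_k]$ of the brackets of scales $1,\ldots,e+2$. Let $j_0$ be the least index in the intersection.
\item For each $j$ in the intersection, estimate $S_k(q_j)-S_k(q_{j_0})$ by adding the estimates from the saved plain record and from the records of epochs $2,\ldots,e+3$. Add $Nv_{j,k}$, taken from the table of scale $e$.
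\item Let $\tau_k=c_{j,k}$ for an index $j$ with the largest total.
\end{enumerate}
Report the transform that Lemma~\ref{lem:levels} builds from $\tau_1,\ldots,\tau_M$. If a tournament overruns its slot, the bound on the number of classes is exceeded, or an intersection is empty, the algorithm gives up and reports a constant. None of these events occurs on a stream that is mixed at all times.

\begin{theorem}\label{thm:upper}
The algorithm makes one pass and uses $\tO(M)$ bits. For random arrivals, with probability at least $1-T^{-5}$, the following hold at all times $N$ simultaneously.
\begin{enumerate}
\item The cumulative loss of the reported transform is within $\tO(\sqrt{N/M})$ of that of the best transform with values in $\{0,1/M,\ldots,1\}$.
\item If the losses are smooth, its excess is at most
\[
\frac N{8M^2}+\tO\left(\sqrt{\frac NM}\right).
\]
\item Processing the first $N$ samples takes $\tO(N+M^2)$ time, and a report takes $\tO(M^2)$ time.
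\end{enumerate}
\end{theorem}
\begin{proof}
There are $O(\log T)$ epochs, and each uses $\tO(M)$ bits. Assume the event of Lemma~\ref{lem:mixed} and the rounding event of Section~\ref{sec:arb}. Fix $N$.

\emph{Accuracy.} Before the end of epoch $3$, we have $N=\tO(M)$, so the error $3N/M$ of the plain record is $\tO(\sqrt{N/M})$. Otherwise, $4^eM\le N\le\tO(4^eM)$. We apply all the lemmas with this same $N$. By Lemma~\ref{lem:bracket}, every bracket contains the gap of every maximizer of $S_k$, and hence so does the intersection. By Lemmas~\ref{lem:record} and~\ref{lem:cand}, the total computed for $j$ differs from $S_k(c_{j,k})-S_k(q_{j_0})$ by at most
\[
\frac{3(M+n_1)}M+10\sum_{i=1}^{e+2}\Delta_in_{i+1}+24N\Delta_e.
\]
Since $\Delta_i=\tO(2^{-i}/M)$ and $n_{i+1}=\tO(4^iM)$, this is $\tO(2^e)$. The candidate in the gap of a maximizer loses at most $24N\Delta_e=\tO(2^e)$. Therefore,
\[
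\max_\tau S_k(\tau)-S_k(\tau_k)=\tO(2^e)=\tO(\sqrt{N/M})
\]
for every $k$. Adding the rounding error and applying Lemma~\ref{lem:levels} proves the first two claims.

\emph{Time.} In each round of a bisection, the tournaments concern disjoint score intervals. The sums in the second slot can also be kept on disjoint intervals, namely those between consecutive winners. A sample thus updates $O(1)$ of these objects.

The tournaments and sums of Lemma~\ref{lem:cand}, and the sums $G_k(W,I_{A_k})$, amount to $O(M)$ objects per epoch. Each concerns a single interior, which contains at most $3\lambda N/M$ of the samples by \eqref{eq:light}. They cost $\tO(N)$ in total. A reading step of a tournament lasts at least $M$ samples. A priority queue therefore schedules all tournaments in $\tO(1)$ amortized time per sample.

A nonzero increment $\delta_n(k)$ is at least $\gamma$, and it is found by binary search over $k$. By Lemma~\ref{lem:record}, the records receive $\tO(M2^e/\gamma)=\tO(M\sqrt N)$ nonzero increments. The plain record receives $\tO(M/\gamma)$ of them, as do all records up to the end of epoch $3$. Forming the classes or a report examines $O(M^2)$ pairs, each in $\tO(1)$ time with prefix sums. Since $M\sqrt N\le N+M^2$, the third claim follows.
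\end{proof}

\subsection{Extension to the Expected Loss}
For independent samples, the algorithm keeps the $N^{-2/3}$ rate of batch isotonic regression. The best predictor from the score need not be monotone.

\begin{corollary}\label{cor:risk}
Let the samples be independent copies of $(x,l)$, where $l$ is smooth and $\mu$-strongly convex. Let $\mathcal R(C)=\E\,l(C(x))$. With $\tO(N^{1/3})$ bits and $\tO(N)$ total time, the algorithm reports at time $N$ a transform $C$ with
\[
\E\,\mathcal R(C)-\min_{C'}\mathcal R(C')=O\big((1+1/\mu)N^{-2/3}\big).
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}, some $M=\tO(N^{1/3})$ gives an excess $\mathcal E$ with $\E\,\mathcal E\le2N^{1/3}$. Let $C^*$ minimize $\mathcal R$, and let $r=\mathcal R(C)-\mathcal R(C^*)$. The transforms form a convex set, so $r\ge\frac\mu2\|C-C^*\|_1^2$, where the norm is taken under the law of $x$. We have
\[
l(C(x))-l(C^*(x))=\int_0^1\pm\,l'(\theta)\,1_{I_\theta}(x)\,d\theta.
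\]
Here $I_\theta$ is the symmetric difference of $\{C>\theta\}$ and $\{C^*>\theta\}$. For each $\theta$, it belongs to one of two fixed nested families of intervals, and the family determines the sign. Both families contain the empty interval.

Let $\Pi$ and $\Pi_N$ denote the true and the empirical mean. Fix $\theta$ and a family, put $f=\pm l'(\theta)$ and $a=N^{-1/3}$, and define
\[
Y=\sup_I\big[(\Pi-\Pi_N)(f1_I)-a\Pi1_I\big]\ge0.
\]
The expression in brackets equals
\[
(\Pi-\Pi_N)\big((f-\tfrac a2)1_I\big)-\tfrac a2(\Pi+\Pi_N)1_I.
\]
Symmetrization with an independent copy of the sample and uniform signs $\zeta_n$, as in \cite{liang}, gives
\[
\E Y\le\frac2N\,\E\sup_I\sum_{n:\,x_n\in I}\big[\zeta_n(f_n-\tfrac a2)-\tfrac a2\big].
\]
The intervals are nested. Given the samples, the supremum is thus at most the maximum of a random walk with these increments. Since $|f_n-a/2|\le2$, the exponential of $a/4$ times the walk is a supermartingale. The maximum therefore exceeds $u$ with probability at most $\exp(-au/4)$, and $\E Y\le8/(aN)$.

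Let $Y_\theta$ be the sum of the two variables at $\theta$. Since $\int\Pi1_{I_\theta}\,d\theta=\|C-C^*\|_1$, we obtain
\[
r\le\mathcal E/N+a\|C-C^*\|_1+\int_0^1Y_\theta\,d\theta.
\]
The middle term is at most $r/2+a^2/\mu$. Taking expectations completes the proof.
\end{proof}

\section{Memory of the Algorithms is Optimal for Each Arrival Order}\label{sec:lower}
In this section, we prove matching lower bounds. Its notation is independent of Sections~\ref{sec:base}--\ref{sec:anytime}.

\subsection{Problem Definition}
The stream has exactly $N$ samples, and $U\ge N$. The losses are $(z-y_n)^2/2$ with $y_n\in\{0,1\}$. We assume $1\le E\le c_0N$ for a sufficiently small absolute constant $c_0>0$.

\begin{definition}
A $(p,s,E)$-calibrator makes $p$ passes over the same sequence, holds at most $s$ bits between samples, and has free access to a random string. Its final memory and the random string determine a transform. For every data set, this transform has excess at most $E$ with probability at least $2/3$. For random arrivals, the probability includes a uniform shuffle of the data set.
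\end{definition}

\subsection{Size of the Staircase}
\begin{lemma}\label{lem:size}
For each of the three arrival orders, a $(p,s,E)$-calibrator has $s=\Omega(\sqrt{N/E})$.
\end{lemma}
\begin{proof}
Let $K=\lfloor\sqrt{N/(2560E)}\rfloor$, $m=\lfloor N/K\rfloor$ and $r=\lfloor m/(2K)\rfloor$. Given $\sigma\in\{0,1\}^K$, place $m$ samples at each score $k\le K$, of which $(2k-2+\sigma_k)r$ have label $1$. The remaining samples have score $K+1$ and label $1$. The label means are nondecreasing, so they are the optimal fitted values.

Decode $\sigma_k$ by choosing the possible mean nearer to $C(k)$. A wrong bit contributes at least $\frac m2(\frac r{2m})^2\ge N/(256K^3)$ to the excess. Hence, excess at most $E$ allows at most $K/10$ wrong bits. For some fixed random string, at least $\frac232^K$ vectors $\sigma$ are thus within Hamming distance $K/10$ of one of $2^s$ decoded vectors. A ball of this radius has at most $2^{0.47K}$ elements, so $s=\Omega(K)$.
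\end{proof}

\subsection{A Staircase with Hidden Steps}
Let $d=\lceil\kappa E\rceil$, where the constant $\kappa\ge20$ is chosen below. Put
\[
m=\begin{cases}20d&\text{for arbitrary arrivals,}\\ d^2&\text{for random arrivals,}\end{cases}
\]
and let $K=\lfloor\sqrt{N/(16d)}\rfloor$, $B=\lfloor N/(2mK)\rfloor$. Our goal is $ps=\Omega(N/m)$. If $B<2$, then $N/m<4K$ and Lemma~\ref{lem:size} already gives this. We therefore assume $B\ge2$. By choosing $c_0$ after $\kappa$, we can make $K$ larger than any given constant. The data sets are as follows.
\begin{enumerate}
\item There are $K$ consecutive \emph{groups} of $B$ consecutive \emph{blocks}. A block consists of two consecutive scores with $m$ samples each. A group has $L=2mB$ samples, and $N/(2K)\le L\le N/K$.
\item The samples of group $k$ have the \emph{nominal mean} $\theta_k=\frac14+\frac k{2K}$. The remaining $N-KL$ samples share one larger score, and have label and nominal mean $1$.
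\item In the base labeling, the number of ones up to each score is the sum of the nominal means up to that score, rounded down. A block is then described by a vector $w\in\mathbb Z^4$, which lists its left ones, left zeros, right ones and right zeros. All entries are at least $m/4-1$.
\item Each block receives two bits $(a,b)$, and its actual counts are $w+(a+b)v$, where $v=d\cdot(-1,1,1,-1)$.
\end{enumerate}
A block is \emph{double} if $a=b=1$. A group is \emph{isolated} if it has exactly one double block and its neighboring groups have none. A cut \emph{splits} a block if it separates its two scores. For a transform $C$, let $\tau_\theta$ be the largest score with $C(x)\le\theta$, or $0$ if there is none.

\begin{lemma}\label{lem:find}
Let $C$ have excess at most $E$. For all but at most $512K/\kappa$ of the isolated groups $k$, the cut $\tau_{\theta_k}$ splits the double block of group $k$.
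\end{lemma}
\begin{proof}
Put $S_\theta(\tau)=\sum_{x_n\le\tau}(\theta-y_n)$. The cumulative loss of $C$ is $\sum_nl_n(1)-\int_0^1S_\theta(\tau_\theta)\,d\theta$. The largest maximizer of $S_\theta$ is nondecreasing in $\theta$, so one transform attains $\max S_\theta$ for almost every $\theta$. The excess of $C$ is therefore
\begin{equation}\label{eq:int}
\int_0^1\big[\max_\tau S_\theta(\tau)-S_\theta(\tau_\theta)\big]\,d\theta.
\end{equation}
Define $\Lambda_\theta$ like $S_\theta$, with nominal means in place of labels. Then $S_\theta(\tau)-\Lambda_\theta(\tau)$ is a number in $[0,1)$, plus $(a+b)d$ if $\tau$ splits a block with bits $(a,b)$.

Let $k$ be isolated and $|\theta-\theta_k|\le\rho=d/(4L)$. Since $L\ge8dK$, we have $\rho\le1/(4K)$. The function $\Lambda_\theta$ is nondecreasing before group $k$ and nonincreasing after it. It varies by at most $d/4$ across group $k$, and by at least $L/(4K)\ge2d$ across any other group. Let $\Lambda^*$ be its maximum.

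The cut that splits the double block of group $k$ has $S_\theta\ge\Lambda^*+7d/4$. A cut that splits another double block is separated from group $k$ by a whole group, so it has $S_\theta\le\Lambda^*+1$. All other cuts have $S_\theta\le\Lambda^*+d+1$. The first cut thus beats every other cut by at least $d/2$.

Suppose that $\tau_{\theta_k}$ misses this cut. Since $\tau_\theta$ is monotone, it misses it on all of $[\theta_k-\rho,\theta_k]$ or on all of $[\theta_k,\theta_k+\rho]$. The contribution to \eqref{eq:int} is at least
\[
\frac{\rho d}2\ge\frac{d^2K}{8N}\ge\frac d{512K},
\]
where we used $K^2\ge N/(64d)$. These ranges of $\theta$ do not overlap for different $k$, and the claim follows.
\end{proof}

\subsection{Hiding the Bits in a Random Order}
We divide the samples between two players, Alice and Bob. The stream consists of Alice's share followed by Bob's share, each uniformly shuffled. If every sample is assigned by an independent fair coin, the stream is a uniform shuffle of the data set. For the reduction, however, we want a block to have the shares
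\begin{equation}\label{eq:split}
u+av\quad\text{and}\quad w-u+bv,
\end{equation}
with an \emph{offset} $u$ independent of the bits. Each player can then form their share from their own bit. The choice $m=d^2$ makes this possible for a constant fraction of the blocks.

\begin{lemma}\label{lem:split}
Let $m=d^2$, and let $u$ be uniform on
\[
\Gamma=\{u\in\mathbb Z^4:\|u-w/2\|_\infty\le d\}.
\]
There is an absolute constant $\eta>0$ such that, for each $(a,b)$, the law of the shares under fair coins is a mixture in which the law of \eqref{eq:split} has weight $\eta$.
\end{lemma}
\begin{proof}
As $d\ge20$, the vectors in \eqref{eq:split} are nonnegative, and each of the four counts of the block lies in $[m/8,m]$. Under fair coins, Alice's counts are four independent binomial variables. Each coordinate of $u+av$ is within $\frac32d=\frac32\sqrt m$ of the corresponding mean. By Stirling's formula, each such value has probability at least $c_1/d$ for an absolute constant $c_1>0$. Since $|\Gamma|\ge d^4$, every point of $\Gamma+av$ has probability at least $c_1^4/|\Gamma|$. Take $\eta=c_1^4$.
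\end{proof}

We use the lower bound for unique disjointness \cite{kalyan,razborov}. Two players hold subsets of $\{1,\ldots,n\}$ that have at most one common element. Any protocol with public coins that decides whether they intersect, with error probability at most $1/3$, communicates $\Omega(n)$ bits.

\begin{theorem}\label{thm:lower}
A $(p,s,E)$-calibrator has $ps=\Omega(N/E^2)$ for random arrivals, and $ps=\Omega(N/E)$ for arbitrary arrivals.
\end{theorem}
\begin{proof}
\emph{A random experiment.} Independently for each block, choose the bits $(1,1)$ with probability $1/B$, and otherwise one of the other three pairs uniformly. Independently of the bits, declare the block \emph{regular} with probability $\eta$. Divide a regular block by \eqref{eq:split}, and any other block by the remaining part of the mixture in Lemma~\ref{lem:split}. Given the bits, the stream is exactly a uniform shuffle. For arbitrary arrivals, take instead $\eta=1$ and $u=\lfloor w/2\rfloor$. The shares are then nonnegative because $m=20d$.

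Let $n=\lfloor\eta KB/12\rfloor$. For large $K$, each of the following events has probability at least $0.99$ by Chebyshev's inequality.
\begin{enumerate}
\item Each pair other than $(1,1)$ occurs on at least $n$ regular blocks. The expected number is at least $\eta KB/6$.
\item There are at most $2K$ double blocks.
\item At least $\eta K/128$ groups are isolated and have a regular double block. A given group has this property with probability at least $\eta(1-1/B)^{3B}\ge\eta/64$, and groups at distance at least $3$ behave independently.
\end{enumerate}
Choose $\kappa$ with $512/\kappa\le\eta/256$. With probability at least $1/2$, all three events hold and the calibrator succeeds. By Lemma~\ref{lem:find}, the cuts $\tau_{\theta_1},\ldots,\tau_{\theta_K}$ then split at least $\eta K/256$ regular double blocks. This is at least a fraction $\eta/512$ of all regular double blocks.

\emph{The protocol.} View an instance of unique disjointness as $n$ pairs of bits. The players exchange the sizes of their sets. On the assumption that the sets intersect, these sizes determine how often each of the four pairs occurs. If the sizes rule out a unique intersection, the players answer ``disjoint''.

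With public coins, they sample the following parts of the experiment: the set of regular blocks, their offsets, the bits and shares of all other blocks, and the number of regular blocks that carry each pair. They extend their $n$ pairs by publicly known pairs so as to reach these four numbers, still assuming an intersection. If this is impossible, they answer ``disjoint''. It is possible whenever the first and third events hold. They then assign the extended list to the regular blocks by a public uniformly random bijection.

By \eqref{eq:split}, each player can form their own share. They run the calibrator by passing its memory back and forth, and Bob sends the final memory to Alice. Both compute $\tau_{\theta_1},\ldots,\tau_{\theta_K}$. Alice sends her bit for each block that is split by one of these cuts and carries one of the $n$ original pairs. They answer ``intersecting'' if and only if this reveals a common element.

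\emph{Analysis.} The protocol never errs on disjoint sets. Suppose that the sets intersect. In the experiment, given the publicly sampled parts, the arrangement of the pairs on the regular blocks is uniform. The protocol therefore reproduces the experiment whenever the extension is possible. Exchanging two entries $(1,1)$ of the extended list changes neither the bits nor the shares. Hence, given the entire outcome of the experiment and the output of the calibrator, the common element occupies a uniformly random regular double block. It is found with probability at least $\eta/1024$.

A constant number of repetitions solves unique disjointness with $O(ps+K+\log n)$ bits. We have $n\le N/d\le64K^2$, and $K=O(s)$ by Lemma~\ref{lem:size}. The communication is thus $O(ps)$. Since $KB\ge N/(4m)$, we conclude that $ps=\Omega(n)=\Omega(N/m)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $N\le U\le N^{O(1)}$ and $1\le E\le c_0N$. Consider the least memory with which one pass achieves excess at most $E$ with probability at least $2/3$, for all smooth losses. Up to factors polylogarithmic in $N$, it is
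\begin{align*}
&\sqrt{N/E}&&\text{for sorted arrivals,}\\
&\sqrt{N/E}+N/E^2&&\text{for random arrivals,}\\
&N/E&&\text{for arbitrary arrivals.}
\end{align*}
The same is true if the losses are restricted to the square error with binary labels, or if polylogarithmically many passes are allowed.
\end{theorem}
\begin{proof}
For the upper bounds, take $M$ to be the stated quantity times a sufficiently large polylogarithmic factor, and $T=\max(N,M)$. Apply Proposition~\ref{prop:sorted}, Theorem~\ref{thm:upper} and Proposition~\ref{prop:arb}, respectively. The lower bounds are Lemma~\ref{lem:size} and Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
Taking $E=1$ in Theorem~\ref{thm:lower} shows that exact isotonic calibration in one pass needs $\Omega(N)$ bits, even for a shuffled stream with binary labels. The linear memory of the exact algorithms therefore cannot be avoided.
\end{remark}

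\section{Conclusion}\label{sec:conc}
We have found the memory cost of unordered arrivals in isotonic calibration, up to logarithmic factors. In an arbitrary order, the memory is the square of the size of the staircase. In a random order, the size of the staircase suffices down to the excess $N^{1/3}$, and beyond this point the cost is $N/E^2$. The optimal algorithm handles general smooth convex losses and can report at any time. Two questions remain. The logarithmic factors in our upper bound are large, and we have not determined the right ones. Also, our bound on the amortized time per sample is polylogarithmic only for $M=\tO(\sqrt N)$, a range that includes the choice in Corollary~\ref{cor:risk}.

\end{document}
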